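# The Price of Compound Secrets in Location Trace Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional inferential privacy protects a user's locations at sensitive times from an adversary who knows how the trace is correlated. We ask how much error is needed to protect every set of at most $S$ times at once. For every Matérn prior, the RBF prior, and every fixed $S$, we determine the order of this error in the length scale $l$, among all mechanisms. For single times the error does not grow with $l$. For $S\ge2$ it grows like $\log l$ for priors rougher than Brownian motion and like $\log^2 l$ at Brownian roughness. For smoother priors it grows polynomially, with an exponent that is a staircase function of the smoothness. We give explicit optimal noise spectra, with exact leading constants for the RBF and Ornstein–Uhlenbeck priors. One consequence is that protecting all pairs of times can cost more than protecting the trace as a whole.

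## 1 Introduction

A location trace reveals more than isolated positions. It shows which of two places was visited first, and in which direction the user left. Meehan and Chaudhuri (2021) call such information a *compound secret*: a joint hypothesis about the locations at several times. Their framework, Conditional Inferential Privacy (CIP), hides these hypotheses to within a radius $r$ under a Gaussian process (GP) prior. Their semidefinite programs compute noise for a given list of secrets.

Users seldom know in advance which times will turn out to be sensitive. So what does it cost to protect *all* compound secrets of at most $S$ times?

Consider a trace of $n$ samples whose prior has a length scale of $l$ samples. We measure error in units of the Gaussian noise needed for one isolated point, and call the result the *price*. Three approaches suggest themselves.

**Approach A: add independent noise.** Changing one location moves the conditional mean of about $l$ others. The price is therefore at least of order $l$, even for $S=1$.

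**Approach B: shape the noise like the prior.** For $S=1$ this has price exactly 1. Group privacy suggests that $S$ times should cost a further factor depending only on $S$. This turns out to be false for every kernel we study, whatever mechanism is used.

**Approach C: protect the whole trace.** Treating all $n$ times as one compound secret has price $n$ under any prior, and one might expect this to cover every smaller secret. It does not. Moving two adjacent locations in opposite directions changes the apparent velocity, and a smooth prior extrapolates that change far beyond the radius $r$.

**Contributions:**

- We determine the order of the price for every Matérn smoothness, the RBF kernel, and every fixed $S$ (Theorem 3.1). The lower bounds cover biased and non-additive mechanisms.
- We find the exact leading constant for smooth priors, including the RBF prior that Meehan and Chaudhuri fit to GPS data (Theorem 3.2). For the Ornstein–Uhlenbeck prior we find it uniformly in $S$ (Theorem 3.3).
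- We give stationary noises that attain these bounds without knowing the sensitive times or solving a semidefinite program (Section 4).

## 2 Preliminaries and Problem Setting

### 2.1 Priors and Secrets

We treat one coordinate of the trace, $X\in\mathbb R^n$. With $d$ independent coordinates, one can run a mechanism on each with budget $\varepsilon/d$.

Time is measured in length scales, so consecutive samples are $h=1/l$ apart. The prior covariance is $\Sigma_{ab}=k((a-b)h)$, where
$$k(t)=\int e^{\mathrm i\omega t}f(\omega)\,d\omega$$
for a probability density $f$. The Matérn kernel of smoothness $\nu>0$ has $f\propto(1+\omega^2)^{-\nu-1/2}$. The case $\nu=\frac12$ is the Ornstein–Uhlenbeck kernel $e^{-|t|}$. We write $\nu=\infty$ for the RBF kernel $e^{-t^2/2}$. The conditional prior class is $\Theta=\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^n\}$.

Fix $r,\varepsilon>0$ and a Rényi order $\lambda\ge2$.

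**Definition 2.1** *CIP for all compound secrets.* A randomized mechanism $\mathcal A:\mathbb R^n\to\mathbb R^n$ is *$S$-CIP* if
$$D_\lambda\big(P(\mathcal A(X)\mid X_I=s)\,\big\|\,P(\mathcal A(X)\mid X_I=s')\big)\le\varepsilon$$
for every prior in $\Theta$, every $I\subseteq[n]$ with $|I|\le S$, and all $\|s-s'\|_\infty\le r$.

The error of a mechanism is $\mathrm{MSE}(\mathcal A)=\sup_x\frac1n\mathbb E|\mathcal A(x)-x|^2$. We take a supremum because $\Theta$ contains every mean function. For additive noise this is the per-point utility loss of Meehan and Chaudhuri.

### 2.2 Shifts and the Price

Changing the secret by $r\Delta$ translates the conditional law of $X$ by $ru$, where
$$u=\Sigma_{\cdot I}\Sigma_{II}^{-1}\Delta$$
is the kriging interpolant of $\Delta$. We call $u$ a *shift* if $|I|\le S$ and $\|\Delta\|_\infty\le1$.

**Definition 2.2** *Price.*
$$\Gamma_S=\min\{\tfrac1n\operatorname{tr}N:\ N\succeq uu^\top\text{ for every shift }u\}.$$

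**Lemma 2.3** *The price governs all mechanisms:* If $N$ is feasible above, adding $\mathcal N(0,\frac{\lambda r^2}{2\varepsilon}N)$ noise is $S$-CIP. Moreover,
$$\frac{r^2}{e^\varepsilon-1}\,\Gamma_S-1\ \le\ \inf_{\mathcal A\text{ is }S\text{-CIP}}\mathrm{MSE}(\mathcal A)\ \le\ \frac{\lambda r^2}{2\varepsilon}\,\Gamma_S .$$
Among additive Gaussian mechanisms the lower bound improves to $\frac{\lambda r^2}{2\varepsilon}\Gamma_S-1$.

This reduction adapts known arguments from differential privacy (see Section 5). The main work is to compute $\Gamma_S$.

Two cases are immediate. First, $\Gamma_1=1$: the matrix $N=\Sigma$ is feasible, and every feasible $N$ has $N_{tt}\ge1$. Second, the single secret set $I=[n]$ has price $n$: the matrix $n\,\mathrm{Id}$ is feasible, and averaging $\Delta^\top N\Delta\ge n^2$ over sign vectors gives $\operatorname{tr}N\ge n^2$.

## 3 The Price of Compound Secrets

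All proofs are in the Appendix.

**Theorem 3.1** *Phase diagram:* Fix $\nu\in(0,\infty]$ and $S\ge2$. For $n\ge l\ge l_0(\nu,S)$, up to constants depending only on $\nu$ and $S$,
$$\Gamma_S\asymp\begin{cases}
\log l, & \nu<\frac12,\\
\log^2 l, & \nu=\frac12,\\
l^{\,2(\nu-\operatorname{dist}(\nu,\mathbb Z))}, & \frac12<\nu<S-1,\ \nu\notin\mathbb Z,\\
l^{2\nu}/\log^2 l, & \nu\in\{1,\dots,S-1\},\\
l^{2(S-1)}, & \nu>S-1 .
\end{cases}$$

For integer $m$, the exponent of $l$ is constant on $[m,m+\frac12]$ and rises linearly on $[m+\frac12,m+1]$, until it reaches $2(S-1)$.

The staircase comes from two competing ways to extrapolate a tight cluster of secrets. One is a polynomial of degree $\lfloor\nu\rfloor$. The other is a $\lceil\nu\rceil$-th difference of the kernel's singularity $|t|^{2\nu}$, which grows like $|t|^{2\nu-\lceil\nu\rceil}$. The larger of these exponents is $\nu-\operatorname{dist}(\nu,\mathbb Z)$. The upper bounds show that no arrangement of secrets across several scales does worse, and that one noise covers all arrangements.

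**Theorem 3.2** *Exact constant for smooth priors:* Let $j=S-1<\nu$, and let $P_j$ be the monic orthogonal polynomial of degree $j$ for $f$. As $l\to\infty$ and $n/l\to\infty$,
$$\Gamma_S\sim\left((2l)^j\,\frac{\int|P_j|f}{\int P_j^2f}\right)^2 .$$

For the RBF kernel, $P_j$ is the Hermite polynomial $\mathrm{He}_j$ and the denominator is $j!$. For example, $\Gamma_2\sim8l^2/\pi$.

**Theorem 3.3** *Ornstein–Uhlenbeck prior, any number of times:* Let $\nu=\frac12$, $l\ge1$ and $2\le S\le n$. Put $\ell=2+\min(l,n/S)$. With an absolute implied constant,
$$\Gamma_S=\frac4{\pi^2}\Big\lfloor\frac S2\Big\rfloor\log^2\ell+O(S\log\ell).$$

**Corollary 3.4** *Pairs can cost more than the whole trace:* Let $n=l\to\infty$. Then $\Gamma_2/n\to\infty$ if and only if $\nu>\frac34$.

This follows by comparing exponents in Theorem 3.1.

The effect is already present at the median parameters used by Meehan and Chaudhuri: the RBF kernel with $l=6$ and $n=50$. Given any time $t$, put opposite unit secrets 6 and 7 samples away on one side. Then
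$$|u(t)|=\frac{e^{-36/72}-e^{-49/72}}{1-e^{-1/72}}>7.26 .$$
Since $N_{tt}\ge u(t)^2$, we get $\Gamma_2>52>n$.

## 4 Optimal Privacy Mechanisms

In every regime, the mechanism adds a stationary Gaussian process sampled at the times of the trace. Write $W=1+|\omega|$. The table gives the shape of its spectral density, and the Appendix gives the scale.

| Regime | Noise spectrum |
|---|---|
| $S=1$ | $f$ |
| $\nu<\frac12$ | $W^{-1}\min\{1,(l/W)^\nu\}$ |
| $\nu=\frac12$ | $(\pi\lvert\xi\rvert-\xi^2/2+1/\ell)^{-1}$ at discrete frequency $\xi\in[-\pi,\pi]$ |
| $\frac12<\nu<S-1$, $\nu\notin\mathbb Z$ | $W^{-1-\nu+\operatorname{dist}(\nu,\mathbb Z)}$ |
| $\nu\in\{1,\dots,S-1\}$ | $W^{-\nu-1/2}$ |
| $\nu>S-1$ | $(\lvert P_{S-1}\rvert+\delta_l)f$, for a suitable $\delta_l\to0$ |

The noise does not depend on the data or on the sensitive times, so it can be drawn in advance and added online. For $\nu\le\frac12$ it lowers the price from order at least $l$, for independent noise, to a logarithm or its square.

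## 5 Discussion

**Related Work.** CIP is a variant of Pufferfish privacy (Kifer and Machanavajjhala, 2014). The Wasserstein mechanism of Song et al. (2017) and its Rényi extension by Pierquin et al. (2024) calibrate noise to the distance between conditional laws. The Gaussian version adds independent noise, as in Approach A. Yang et al. (2026) sharpen the calibration for scalar Gaussian priors. We know of no earlier lower bound or growth rate for protecting all compound secrets.

The quantity $\Gamma_S$ is a squared factorization norm. Lemma 2.3 combines the reduction to oblivious noise of Bhaskara et al. (2012) with the directional variance bounds of Edmonds et al. (2020) and Nikolov and Tang (2023). Noise shaped like the data or the kernel appears in Papadimitriou et al. (2007) and Hall et al. (2013). Matching a noise spectrum to the modulus of a transfer function appears in Le Ny and Pappas (2014). The factor $\pi^{-2}\log^2$ in Theorem 3.3 is the one familiar from continual counting (Henzinger et al., 2023), because opposite adjacent secrets produce a step.

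Our estimates are related to the flat limit of kernel interpolation, where polynomials, splines and orthogonal polynomials are known to arise for fixed nodes (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021; Barthelmé et al., 2023). We need bounds that are uniform over multiscale node sets and that hold a full length scale away from the nodes. We use B-spline dual functions (de Boor, 2001) and an elementary finite-dimensional form of the principle that inversion preserves off-diagonal decay (Jaffard, 1990).

**Conclusion.** Known Gaussian dependence is free for single times. For compound secrets its cost is set by the smoothness of the prior.

The results also locate the source of that cost. If one protects only the pairs with $\Delta^\top\Sigma_{II}^{-1}\Delta\le1$, then $uu^\top\preceq\Sigma$ and the price is 1 for every $S$. All of the growth therefore comes from hypotheses that are close in space but far apart in the prior's own metric.

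Outside Theorems 3.2 and 3.3 we have not tracked how the constants depend on $S$, and that remains open.

## Appendix

Theorem 3.1 is assembled as follows. Its upper bounds are in A.3–A.5, its lower bounds are in A.6, and the case $\nu=\frac12$ follows from A.7.

### A.1 Proof of Lemma 2.3

**Upper bound.** Given $X_I=s$ or $X_I=s'$, the trace is a common random vector plus one of two means that differ by $ru$. Condition on that vector. The two outputs are then Gaussians at divergence at most $\varepsilon$, since $N\succeq uu^\top$. Mixing preserves the bound because $e^{(\lambda-1)D_\lambda}$ is jointly convex.

**Lower bound.** Let $\mathcal A$ be $S$-CIP with finite error, and let $Y_0$ be the centered conditional residual given $X_I$. For every $\mu$,
$$D_\lambda\big(\mathcal A(\mu+Y_0+ru)\,\|\,\mathcal A(\mu+Y_0)\big)\le\varepsilon .$$
A vector $Y\sim\mathcal N(0,\Sigma)$ is $Y_0$ plus an independent Gaussian. By mixing over $\mu$, the bound also holds with $Y$ in place of $Y_0$.

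For an additive Gaussian mechanism with covariance $\Sigma^{(g)}$, this says $\Sigma+\Sigma^{(g)}\succeq\frac{\lambda r^2}{2\varepsilon}uu^\top$. Taking traces gives the last claim of the lemma.

In general, draw $\mu\sim\mathcal N(0,\tau^2\mathrm{Id})$ and put
$$V_0=\mathcal A(\mu+Y)-\mu,\qquad V_1=\mathcal A(\mu+Y+ru)-\mu .$$
Mixing and $\lambda\ge2$ give $\chi^2(V_1\|V_0)\le e^\varepsilon-1$. With $N_\tau=\mathbb EV_0V_0^\top$, Cauchy–Schwarz gives
$$(w^\top\mathbb EV_1-w^\top\mathbb EV_0)^2\le(e^\varepsilon-1)\,w^\top N_\tau w\qquad\text{for all }w .$$

Let $\tau\to\infty$. The bias $b(x)=\mathbb E\mathcal A(x)-x$ is bounded, and the laws of $\mu+Y$ and $\mu+Y+ru$ merge in total variation. Hence $\mathbb EV_1-\mathbb EV_0\to ru$.

Also $\mathbb E[Y\mid\mu+Y]\to0$ in $L^2$, so $\mathbb E\,Y^\top b(\mu+Y)\to0$. Hence $\limsup\operatorname{tr}N_\tau\le n+n\,\mathrm{MSE}(\mathcal A)$.

The matrix $N_\tau$ does not depend on $u$. Any limit point, multiplied by $(e^\varepsilon-1)/r^2$, is therefore feasible in Definition 2.2. ∎

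### A.2 Tools and a Well-Conditioned Basis

Except in A.7, we regard $I$ as a subset of $h\mathbb Z$, and implied constants depend only on $\nu$ and $S$. For finitely supported real measures, put $\hat\beta(\omega)=\beta(e^{-\mathrm i\omega\cdot})$ and
$$\langle\beta,\beta'\rangle=\int\hat\beta\,\overline{\hat\beta'}f=\beta(k*\beta') .$$
A shift is $u=k*c$ with $c=\Sigma_{II}^{-1}\Delta$, so $u(t)=\int e^{\mathrm i\omega t}\hat cf\,d\omega$.

Let $N_g$ be the covariance of stationary noise with even spectral density $g$. Cauchy–Schwarz gives $uu^\top\preceq(\int|\hat cf|^2/g)\,N_g$. Therefore
$$\Gamma_S\le\int g\cdot\sup_c\int\frac{|\hat cf|^2}{g}.\tag{1}$$
In particular, $\Gamma_S\le(\int g)^2$ if $|\hat c|f\le g$ for every shift.

Conversely, let $u_\alpha$ be shifts and let $w_\alpha\in\mathbb R^n$ satisfy $\sum w_\alpha w_\alpha^\top\preceq B\,\mathrm{Id}$. Then every feasible $N$ satisfies
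$$B\operatorname{tr}N\ge\sum_\alpha(w_\alpha^\top u_\alpha)^2.\tag{2}$$

We use two standard facts about divided differences.

- For $j\ge1$, we have $[t_0,\dots,t_j]g=\frac1{j!}\int g^{(j)}B$, where $B$ is a probability density on $[t_0,t_j]$ bounded by $j/(t_j-t_0)$. This is the Peano formula.
- On $h\mathbb Z$ we have $|[t_0,\dots,t_j]\Delta|\le2^j/(j!\,h^j)$, with equality for alternating signs at consecutive points. This follows from the Lagrange form.

**The basis.** Write $\nu=m+H$ with $m$ an integer and $0<H\le1$. For the RBF kernel take $m=\infty$. Cut $I$ into *clusters* at all gaps longer than 1. For each cluster $t_0<\dots<t_q$, take:

- the *coarse* elements $[t_0,\dots,t_j]$ for $0\le j\le\min(m,q)$, with scale $\rho=1$;
- the *fine* elements $\rho_a^{1-H}[t_a,\dots,t_{a+m+1}]$ for $0\le a<q-m$, with scale $\rho_a=t_{a+m+1}-t_a$.

These elements $\beta_a$ form a basis of the measures on $I$, and $h\le\rho_a\le S$. Let $M$ be their Gram matrix and let $y_a=\beta_a(\Delta)$. Then $c=\sum x_a\beta_a$ with $x=M^{-1}y$.

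For finite $\nu$, put $\phi(z)=\min(z^{1-H},z^{-H})$. Apply the two facts above, either directly or after one step of the divided difference recursion. This gives
$$|\hat\beta_a|\lesssim W^\nu\phi(\rho_aW),\qquad |y_a|\lesssim h^{-m}\rho_a^{-H},\tag{3}$$
and hence
$$|M_{ab}|\lesssim\int_1^\infty\phi(\rho_aW)\,\phi(\rho_bW)\,\frac{dW}W.\tag{4}$$

**Lemma A.1** *Uniform conditioning:* The least eigenvalue of $M$ is $\gtrsim1$, uniformly in $I$ and $h$.

*Proof.* First let $\nu$ be finite. Then $|\beta(g)|\lesssim\|\beta\|\,\|g\|_{H^{\nu+1/2}}$. It suffices to find functions $g_a$ of bounded Sobolev norm with $\beta_b(g_a)=\delta_{ab}$.

Let $\chi$ be a smooth cutoff that equals 1 on the convex hull of the cluster and vanishes at distance $\frac12$ from it. For a coarse element, take $\chi(t)\prod_{i<j}(t-t_i)$.

For a fine element of scale $\rho$, let $\eta$ rise smoothly from 0 to 1 across the largest gap among its nodes. That gap has length at least $\rho/(m+1)$. Take $\chi g$, where
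$$g(t)=\rho^H\eta(t)\prod_{i=a+1}^{a+m}(t-t_i).$$
At the nodes $t_i$, the function $g$ vanishes for $i\le a+m$ and agrees with a polynomial of degree $m$ for $i\ge a+1$. So every other basis element annihilates $\chi g$, while $\beta_a(\chi g)=1$.

Up to translation, $g^{(m+1)}(t)=\rho^{H-1}\psi(t/\rho)$, where $\psi$ is supported in $[0,1]$ and has uniformly bounded derivatives of each order. Thus
$$\|g^{(m+1)}\|^2_{H^{H-1/2}}\asymp\int(\rho^2+\xi^2)^{H-1/2}|\hat\psi(\xi)|^2d\xi\lesssim1,$$
because $H>0$. The cutoff changes the $(m+1)$-th derivative by a uniformly smooth function of bounded support, and $\|\chi g\|_{L^2}\lesssim1$. This bounds the Sobolev norm.

For the RBF kernel, suppose $\|\sum x_a\beta_a\|\to0$ with $|x|=1$ along a sequence of sets $I$. Pass to a subsequence on which the cluster sizes are constant, $x$ converges, and all differences of nodes converge in $[-\infty,\infty]$. Group together the clusters that stay at bounded distance. Cross terms between groups vanish by the Riemann–Lebesgue lemma.

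After translation, each group's transform converges in $L^2(f)$ to that of a combination of Newton divided differences, possibly with repeated nodes. These distributions are linearly independent by Hermite interpolation. So some limit is nonzero, a contradiction. ∎

### A.3 Upper Bounds for Non-Integer $\nu<S-1$

Put $\theta=\min(H,1-H)$ and $\gamma=\nu-\theta$. We claim that
$$|M_{ab}|\lesssim\exp(-\theta\,|\log\rho_a-\log\rho_b|).\tag{5}$$

Assume $\rho_a\le\rho_b$. If $H\ne\frac12$, split (4) at $W=1/\rho_b$ and $W=1/\rho_a$. Each piece is at most a constant times $(\rho_a/\rho_b)^H+(\rho_a/\rho_b)^{1-H}$, which gives (5).

If $H=\frac12$, the kernel is a polynomial in $|t|$ times $e^{-|t|}$, and $k^{(2m)}$ is Lipschitz. The element $\beta_b$ is a combination of divided differences of order at most $m$, with total weight at most $2\rho_b^{-1/2}$. So $(k*\beta_b)^{(m)}$ has Lipschitz constant $\lesssim\rho_b^{-1/2}$. For fine $a$ this gives $|M_{ab}|\lesssim(\rho_a/\rho_b)^{1/2}$. For coarse $a$, both scales lie in $[1,S]$ and (4) suffices.

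The inverse $M^{-1}$ also satisfies (5). Indeed, $\det M\gtrsim1$ by Lemma A.1. Every term of the $(a,b)$ cofactor contains a chain of entries leading from $a$ to $b$. Apply (5) along this chain and use the triangle inequality for $\log\rho$.

Since $\theta\le H$ and $\rho_a\ge h$, (3) now gives
$$|x_b|\lesssim h^{-m}\sum_a\rho_a^{-H}(\rho_a/\rho_b)^\theta\lesssim l^\gamma\rho_b^{-\theta}.$$
Consequently
$$|\hat c|f\lesssim l^\gamma W^{-1-\gamma}\sum_b\min\{(\rho_bW)^{1-H-\theta},(\rho_bW)^{-H-\theta}\}.\tag{6}$$

If $\nu>\frac12$, then $\gamma>0$ and each minimum is at most 1. So (1) gives $\Gamma_S\lesssim l^{2\gamma}$.

If $\nu<\frac12$, then $\gamma=0$ and $\theta=H=\nu$. Take $g=W^{-1}\min\{1,(hW)^{-\nu}\}$, for which $\int g\lesssim\log l$. By (6) and $\rho_b\ge h$,
$$\int\frac{|\hat cf|^2}g\lesssim\int_0^\infty\min(z^{2-4\nu},z^{-4\nu})\max(1,z^\nu)\frac{dz}z<\infty .$$
So (1) gives $\Gamma_S\lesssim\log l$. ∎

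### A.4 Upper Bound for Integer $\nu\le S-1$

Here $H=1$, and the fine elements are divided differences of order $\nu$.

**Step 1: $M$ is close to a resistor network.** The series for $k(t)\propto|t|^\nu K_\nu(|t|)$, together with its exponential decay, gives
$$(-1)^\nu k^{(2\nu)}(t)=\kappa\log^+(1/|t|)+O(1),\qquad|k^{(2\nu+1)}(t)|\lesssim1/|t|,$$
with $\kappa>0$. Put $\kappa'=\kappa/\nu!^2$. By the Peano formula, two fine elements $a\le b$ of one cluster satisfy
$$M_{ab}=\kappa'\log\big(S/\max_{a\le i\le b}\rho_i\big)+O(1).$$
Here we use the bound on the Peano densities, and the fact that the maximum is comparable to the diameter of the two elements' nodes. All other entries are $O(1)$. This follows from the Peano formula for fine elements of different clusters, and from (4) when one element is coarse.

A *run at level $\rho$* is a maximal sequence of consecutive fine elements of one cluster whose scales are at most $\rho$. Then $M=T+E$ with $\|E\|\lesssim1$ and
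$$T=\mathrm{Id}+\kappa'\int_0^S\sum_{R\text{ run at level }\rho}\mathbf 1_R\mathbf 1_R^\top\,\frac{d\rho}\rho .$$

Runs are nested or disjoint, so they form a tree below a root, which we ground. Give the edge above $R$ the resistance $\kappa'\int d\rho/\rho$, integrated over the levels at which $R$ is a run. Attach each fine element as a leaf to its smallest run by a unit resistor, and attach each coarse element to the root in the same way. Currents $v$ injected at the leaves then produce the leaf potentials $Tv$.

**Step 2: the total current in a tight run is small.** Fix $\omega$. Put $z_b=\hat\beta_b(\omega)$ and $v=M^{-1}z$, so that $\hat c(\omega)=v^\top y$. By (3) and Lemma A.1, $|v|\lesssim W^\nu$. Hence $|Tv|=|z-Ev|\lesssim W^\nu$. By the maximum principle, every potential in the tree is $O(W^\nu)$.

Let $\delta=1/(4S^2)$. By pigeonhole, there are $h^{1/2}\le\rho'<\rho''\le h^{1/4}$ with $\rho'/\rho''=h^\delta$ such that no distance between nodes lies in $(\rho',\rho'')$.

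Let $R$ be a run at level $\rho'$. It remains a run up to level $\rho''$, so the edge above it has resistance $\gtrsim\log l$. The current through that edge is $\bar v=\sum_{a\in R}v_a$. Therefore $|\bar v|\lesssim W^\nu/\log l$.

**Step 3: each current in the run is small.** For large $l$, the nodes of $R$ lie in an interval of length $\rho'$. By the Peano formula, the entries of $z_R$ differ from one another by $O(W^\nu(\rho'W)^{1/2})$.

For $b\notin R$, the entries of the column $M_{Rb}$ differ from one another by $O(h^{\delta/2})$. There are two cases:

- If $\rho_b\ge\rho''$, the difference is $\lesssim\int(\rho'W)^{1/2}\phi(\rho_bW)\,dW/W\lesssim(\rho'/\rho'')^{1/2}$.
- Otherwise the nodes of $b$ are at distance at least $\rho''$ from those of $R$, and the bound on $k^{(2\nu+1)}$ gives $O(\rho'/\rho'')$.

Let $v^\circ$ be the leaf currents obtained by holding the leaves of $R$ at a common potential, with total current 1 and no current at other leaves. Then $v^\circ$ is a probability vector and $T_{RR}v^\circ$ is constant. The vector $v'=v_R-\bar vv^\circ$ has zero sum, so it annihilates constants. Thus
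$$|v'|^2\lesssim v'^*M_{RR}v'=v'^*\big(z_R-M_{RR^c}v_{R^c}-\bar vE_{RR}v^\circ\big)\lesssim|v'|\,\frac{W^{\nu+1/2}}{\log l}.$$
It follows that $|v_a|\lesssim W^{\nu+1/2}/\log l$ whenever $\rho_a\le\rho'$.

**Step 4: conclusion.** By (3), these elements have $|y_a|\lesssim l^\nu$. All other elements have $|y_a|\lesssim l^{\nu-1/2}$ and $|v_a|\lesssim W^\nu$. Therefore
$$|\hat c|f\lesssim\frac{l^\nu}{\log l}\,W^{-\nu-1/2}.$$
The right side is integrable, so (1) gives $\Gamma_S\lesssim l^{2\nu}/\log^2l$. ∎

### A.5 Proof of Theorem 3.2

Since $j=S-1<\nu$, all basis elements are coarse. By Lemma A.1, $\|c\|^2=y^\top M^{-1}y\lesssim|y|^2$. Elements of order less than $j$ have $|y_a|\lesssim l^{j-1}$. An element of order $j$ has $|y_a|\lesssim l^{j-1}/(t_j-t_0)$.

So $\|c\|=o(l^j)$ unless $I$ consists of $S$ points with diameter at most $\sqrt h$. In that case, translate so that $t_0=0$. As $h\to0$, the transform of $[t_0,\dots,t_a]$ converges to $(-\mathrm i\omega)^a/a!$ in $L^2(f)$, uniformly over such sets. Also
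$$h^jy=(o(1),\dots,o(1),\kappa/j!),\qquad|\kappa|\le2^j .$$
Solving the limiting linear system gives
$$h^j\hat c=\kappa\,(-\mathrm i)^j\frac{P_j}{\int P_j^2f}+o(1)\quad\text{in }L^2(f).\tag{7}$$

**Upper bound.** Put $g=2^j|P_j|f/\int P_j^2f$ and $N_0=(\int g)N_g$. In both cases above, Cauchy–Schwarz gives a sequence $\delta_l\to0$ such that every shift and every $w$ satisfy
$$|w^\top u|\le l^j\big(\sqrt{w^\top N_0w}+\delta_l\sqrt{w^\top\Sigma w}\big).$$
So $l^{2j}(1+\delta_l)(N_0+\delta_l\Sigma)$ is feasible. Its diagonal is $(1+o(1))\,l^{2j}(\int g)^2$. This holds for every $n$, so it also proves the last upper bound of Theorem 3.1.

**Lower bound.** Take alternating signs at consecutive points, so that $|\kappa|=2^j$. By (7), $h^ju$ converges uniformly to a function $u_*(t)=\int e^{\mathrm i\omega t}F(\omega)\,d\omega$ with $|F|=g$.

Let $\varphi$ be real, smooth and compactly supported, with $|\hat\varphi|\le1$. Put $w(t)=h\varphi(t)$ on the grid. By Poisson summation, the translates of $w$ satisfy the hypothesis of (2) with $B=1+o(1)$. All but $O_\varphi(l)$ of the $n$ translates fit inside the trace. Hence
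$$\liminf l^{-2j}\Gamma_S\ge\Big(\int\varphi u_*\Big)^2 .$$
Letting $\hat\varphi$ approximate the phase of $F$, the supremum of the right side is $(\int g)^2$. ∎

### A.6 Lower Bounds in Theorem 3.1

Let $\zeta_L$ be the uniform distribution on $L$ consecutive grid points, and let $\check\zeta_L$ be its reflection.

**The case $\nu>\frac12$.** Take $j=\min(S-1,\lceil\nu-\frac12\rceil)$ and $I=\{0,h,\dots,jh\}$. Let $\Delta$ be the indicator of the last point. Then $c=\beta/\sigma^2$, where $\beta(X)$ is the error in predicting the last point from the others and $\sigma^2=\|\beta\|^2$. Comparing with the $j$-th finite difference,
$$\sigma^2\le\int|1-e^{\mathrm i\omega h}|^{2j}f\lesssim\begin{cases}h^{2j},&j<\nu,\\h^{2j}\log l,&j=\nu,\\h^{2\nu},&j>\nu.\end{cases}\tag{8}$$

Write $\beta=\sum_{a\le j}b_aD^{*a}$, where $D=(\delta_h-\delta_0)/h$. The leading coefficient is $b_j=h^j$. Put $L=\lfloor l/(8j)\rfloor$ and
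$$w=\beta*(\zeta_L*\check\zeta_L)^{*j}.$$
Since $\|D*\zeta_L\|_1\lesssim1$, we have $\|w\|_1\lesssim|b|$.

On $[-1,1]$ we have $|\hat\zeta_L|\gtrsim1$, and $\hat D\to-\mathrm i\omega$ uniformly. The monomials are linearly independent there, so for large $l$,
$$w(u)=\sigma^{-2}\int|\hat\beta|^2|\hat\zeta_L|^{2j}f\gtrsim|b|^2/\sigma^2 .$$
Hence some grid point $t$ in the support of $w$ has $|u(t)|\gtrsim|b|/\sigma^2\ge h^j/\sigma^2$.

All of $I$ lies within $l/4$ samples of $t$. By translation, $N_{tt}\gtrsim h^{2j}/\sigma^4$ throughout the middle half of the trace. Substituting (8) gives the last three lower bounds of the theorem.

**The case $\nu<\frac12$.** For each power of two $d\le l/8$, put $\beta=\delta_0-\delta_{dh}$. Then $u=2k*\beta/\|\beta\|^2$ is a shift, with values $\pm1$ at the two nodes. Take $w=\beta*\zeta_d*\check\zeta_d$, so that
$$w(u)=\frac{2\int|\hat\beta|^2|\hat\zeta_d|^2f}{\int|\hat\beta|^2f}\gtrsim1 .$$
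Indeed, the denominator is $\lesssim(dh)^{2\nu}$, and the range $dh\omega\in[\frac12,1]$ contributes $\gtrsim(dh)^{2\nu}$ to the numerator.

At discrete frequency $\xi=h\omega\in[-\pi,\pi]$ we have $|\hat w|\lesssim\min\{d|\xi|,(d\xi)^{-2}\}$. The squares of these bounds have bounded sum over dyadic $d$. So all translates at all scales together satisfy the hypothesis of (2) with $B\lesssim1$. At least $n/2$ translates fit at each of $\asymp\log l$ scales. Hence $\Gamma_S\gtrsim\log l$. ∎

### A.7 Proof of Theorem 3.3

We now count time in samples, and all constants are absolute. Put $p=\lfloor S/2\rfloor$.

By the Markov property, on a gap of length $L$ between secret times the shift is
$$u(x)=\frac{\Delta_{\rm left}\sinh((L-x)/l)+\Delta_{\rm right}\sinh(x/l)}{\sinh(L/l)} .$$
It decays exponentially beyond the extreme secret times. So $|u(t)|\le\min\{1,2e^{-\operatorname{dist}(t,I)/l}\}$.

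On each gap, $u$ minimizes $\int(u'^2+u^2/l^2)$. Comparison with a piecewise linear function gives $\int u'^2\le5/\min(L,l)$ there.

**Upper bound.** Extend $u$ from $[1,n]$ by tapering it linearly to zero over a length $\ell$ on each side. Then $\sum_tu(t)^2\lesssim S\ell$, and $\int u'^2\lesssim1/\ell$ outside the convex hull of $I$.

Let $A_d=\sum_t(u(t+d)-u(t))^2$, and call a gap *short* if $L\le d$. Consecutive short gaps form at most $p$ maximal blocks, because each block uses at least two secret times. So at most $pd+\sum_{L\le d}L$ windows $[t,t+d]$ overlap a short gap, and each contributes at most 4. Applying Cauchy–Schwarz to the remaining windows,
$$A_d\le4pd+4\sum_{L\le d}L+d^2\Big(\sum_{L>d}\frac5{\min(L,l)}+O(1/\ell)\Big).$$

Divide by $d^2$ and sum over $d\le\ell$. Apart from the term $4pd$, each gap contributes $O(1)$. For $d>\ell$, use $A_d\le4\sum u(t)^2$. This yields
$$\sum_{d\ge1}\frac{A_d}{d^2}+\frac1\ell\sum_tu(t)^2\le4p\log\ell+O(S).$$

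By Parseval, the left side equals $\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2Q$, where
$$Q(\xi)=\sum_{d\ge1}\frac{2(1-\cos d\xi)}{d^2}+\frac1\ell=\pi|\xi|-\frac{\xi^2}2+\frac1\ell .$$
Noise with spectral density $1/(2\pi Q)$ has variance $\pi^{-2}\log\ell+O(1)$. As in (1), the product of these two quantities bounds $\Gamma_S$.

**Lower bound.** We may assume $\ell$ exceeds a large constant, since otherwise the error term dominates. Put $D=\lfloor(n-1)/p\rfloor\ge\ell-3$. For an offset $a\in[D]$, let $I$ consist of the pairs $\{i,i+1\}$ with $i=a,a+D,\dots,a+(p-1)D$.

Let $v_i$ be the shift with values $-1,+1$ on the pair $\{i,i+1\}$ and 0 on the rest of $I$. Let $w_i(t)=1/(t-i-\frac12)$ for $t\in[n]$. Then $w_i(t)v_i(t)\ge0$ for all $t$.

By convexity of the hyperbolic sine, $|v_i|\ge1-4x/\ell$ at distance $x\le\ell/4$ from its pair. Hence
$$w_i^\top v_i\ge\log\min(\ell,a)+\log\min(\ell,D+1-a)-O(1).$$
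The average of the right side over $a$ is $2\log\ell-O(1)$.

For independent random signs $\epsilon_i$, the vector $u=\sum\epsilon_iv_i$ is a shift. Put $w=\sum\epsilon_iw_i$. Every feasible $N$ then satisfies
$$\sum_iw_i^\top Nw_i=\mathbb E\,w^\top Nw\ge(\mathbb E\,w^\top u)^2=\Big(\sum_iw_i^\top v_i\Big)^2 .$$

Sum over $a$, so that each $i\le pD$ appears once. By Hilbert's inequality, the matrix $(1/(t-i-\frac12))_{t,i\in\mathbb Z}$ has norm $\pi$. With Jensen's inequality this gives
$$\pi^2\operatorname{tr}N\ge Dp^2\,(2\log\ell-O(1))^2 .$$
Finally, $pD\ge n-p\ge n(1-O(1/\ell))$. Dividing by $\pi^2n$ completes the proof. ∎
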